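\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Barrier Bounds for Finite-time Safety and
Reach-avoid Verification of Stochastic Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Xue's barrier-function bounds on the
finite-time exit and reach-avoid probabilities of discrete-time systems with
i.i.d.\ disturbances. Under the original hypotheses, all four bounds follow from
one induction on the horizon, with no switched system and no martingale. For the
upper bounds this induction is known. The new part concerns the lower bounds.
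They assume a function $v$ that is bounded above, meets certain boundary
conditions, and has expected next value at least $\alpha v+\beta$, where
$\alpha\geq1$ ($\alpha>1$ for reach-avoid) and $\alpha+\beta>1$. For every
horizon $N\geq1$, the proof also improves a positive lower bound by a factor
greater than $\alpha$. An example attains the improved bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Temporal verification of a stochastic system asks how likely its trajectories
are to stay safe or to reach a goal. Barrier certificates answer such questions
through inequalities that involve only one step of the dynamics. Over an
infinite horizon, a nonnegative supermartingale bounds the probability of failure
from above \cite{prajna}. Over a finite horizon, the expected value of the
certificate may be allowed to grow. This idea goes back to Kushner
\cite{kushner} and was developed for verification in \cite{steinhardt,santoyo}.

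Xue \cite{xue} gave finite-time bounds in both directions, for exit
probabilities and for reach-avoid probabilities. The lower bounds are the
principal contribution of that paper, and we regard them as its main theorem.
They have relatives in program analysis, namely ranking supermartingales
\cite{chakarov} and scaled submartingales \cite{takisaka}. Their proof in
\cite{xue} has four steps. It builds a switched system that freezes once the
outcome is decided. It extends the drift inequality to the frozen states by
adding an indicator term. It then takes expectations at $N+1$ successive times
and forms a weighted sum. Finally, it uses monotonicity in time to replace the
$N+1$ probabilities in that sum by the last one.

A second line of work compares certificates with the dynamic programming
recursion of \cite{abate,summers}; see \cite{laurenti}. The closest work to ours
is that of Chen, Li and Yin \cite{chen}. They prove upper bounds by induction
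along this recursion, and they note that their argument covers the safety upper
bound of \cite{xue}. They also obtain lower bounds, as does \cite{refined}, but
for different certificates. Those must be nonpositive outside the set to be
reached and must satisfy constraints that depend on the horizon. The
certificates of \cite{xue} need have neither property. Mazouz, Laurenti and
Lahijanian \cite{mazouz} use the same induction for time-varying certificates.
Xue, Wang and Ong \cite{occupation} derive a related lower bound for occupation
times, with $\alpha>1$ and $\beta\leq0$, from a switched system and optional
stopping. To our knowledge, the lower bounds of \cite{xue} have had no proof
other than the original one.

This paper shows that the induction proves these lower bounds too, once it is
applied to the right functions. Let $g_k$ be the $k$th iterate of
$g(t)=\alpha t+\beta$, let $M$ be an upper bound for the certificate $v$, and let
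$p_k$ be the probability of reaching the set in question within $k$ steps. The
induction hypothesis is
\[
g_{k+1}(v)-M\leq c\,p_k ,
\]
with a constant $c$. Subtracting $M$ makes the hypothesis true at $k=0$. The
drift condition carries it from $k$ to $k+1$, because affine maps commute with
expectation. The constant $c$ is read off from the boundary values.

The contributions are as follows.
\begin{enumerate}
\item We prove both lower bounds of \cite{xue}, under their original hypotheses,
without any of the four steps above. The cases $\alpha=1$ and $\alpha>1$ are
handled together. The induction is borrowed from the works just cited; our
contribution is the choice of functions.
\item The same lemma gives both upper bounds, so all four theorems of \cite{xue}
rest on one argument. This part is essentially the proof in \cite{chen}, and we
claim no novelty for it.
\item For $N\geq1$, the proof multiplies the lower bounds by
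$\alpha+(1+\alpha+\dots+\alpha^{N-1})^{-1}$. For all admissible $\alpha$ and
$\beta$, some system attains the resulting bound.
\end{enumerate}

Section \ref{sec:pre} states the two problems and proves the lemma. Sections
\ref{sec:safe} and \ref{sec:ra} treat safety and reach-avoid verification;
their Theorems 1--4 contain the theorems with the same numbers in \cite{xue}.
Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

We write $\mathbb{N}=\{0,1,2,\dots\}$. All sets and functions are assumed
measurable, and inequalities between functions hold pointwise on the set
indicated. The system is
\begin{equation}
\label{eq:system}
x(l+1)=f(x(l),\theta(l)),\qquad l\in\mathbb{N},
\end{equation}
where $x(l)\in\R^n$ and the disturbances $\theta(l)\in\Theta\subseteq\R^m$ are
i.i.d. Let $\phi^x(\cdot)$ be the random trajectory that starts at $x$. Fix a
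horizon $N\in\mathbb{N}$, a safe set $\X$, and a set
$D\supseteq\X\cup f(\X\times\Theta)$. In \cite{xue}, $D$ is called
$\widetilde{\X}$ or $\widehat{\X}$. For $h\colon D\to\R$ and $x\in\X$, put
\[
Kh(x)=\mathbb{E}\big[h(f(x,\theta(0)))\big].
\]
Each theorem below bounds $v$ on one side and $Kv$ on the other. Hence
$v(f(x,\theta(0)))$ is integrable wherever we use it.

\begin{problem}[Finite-time safety]
\label{pb:safe}
For $x_0\in\X$, bound the probability that $\phi^{x_0}(j)\notin\X$ for some
$j\leq N$.
\end{problem}

\begin{problem}[Finite-time reach-avoid]
\label{pb:ra}
For a target $\X_r\subseteq\X$ and $x_0\in\X\setminus\X_r$, bound the
probability that, for some $j\leq N$, we have $\phi^{x_0}(j)\in\X_r$ and
$\phi^{x_0}(i)\in\X$ for all $i\leq j$.
\end{problem}

In both problems $D$ splits into a set $C$ where the outcome is still open, a
set $T$ to be reached, and a set $F$ to be avoided:
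\[
\begin{array}{c|ccc}
 & C & T & F\\ \hline
\text{Problem \ref{pb:safe}} & \X & D\setminus\X & \emptyset\\
\text{Problem \ref{pb:ra}} & \X\setminus\X_r & \X_r & D\setminus\X
\end{array}
\]
For $x\in D$, let $p_k(x)$ be the probability that $\phi^x$ is outside $C$ at
some time $j\leq k$ and that its first state outside $C$ lies in $T$. The
probability to be bounded is then $p_N(x_0)$. As is well known
\cite{abate,summers},
\begin{equation}
\label{eq:rec}
p_k=1\text{ on }T,\qquad p_k=0\text{ on }F,\qquad
p_0=0\ \text{ and }\ p_{k+1}=Kp_k\text{ on }C.
\end{equation}
The first three identities hold by definition. The last follows by conditioning
on $\theta(0)$, since the remaining disturbances are independent of it and have
the law of the whole sequence.

The following lemma is the usual comparison principle for \eqref{eq:rec};
compare \cite[Theorems 1 and 3]{chen} and \cite[Theorem 3]{mazouz}. We let the
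constant $c$ have either sign, so that one statement gives bounds in both
directions.

\begin{lemma}
\label{lem}
Let $c\in\R$ and $w_0,\dots,w_N\colon D\to\R$. Suppose that $w_0\leq0$ on $C$
and that, for every $k<N$,
\[
w_{k+1}\leq Kw_k\text{ on }C,\qquad w_k\leq c\text{ on }T,\qquad
w_k\leq0\text{ on }F.
\]
Then $w_N\leq c\,p_N$ on $C$.
\end{lemma}

\begin{proof}
The inequality $w_k\leq c\,p_k$ holds on $C$ for $k=0$. If it holds on $C$ for
some $k<N$, then by \eqref{eq:rec} it holds on all of $D$. Applying $K$ gives
$w_{k+1}\leq Kw_k\leq c\,Kp_k=c\,p_{k+1}$ on $C$.
\end{proof}

We apply the lemma to iterates of a map $g(t)=at+\beta$ with $a\geq1$. With
$S_k=\sum_{i=0}^{k-1}a^i$ and $S_0=0$, the $k$th iterate is
\begin{equation}
\label{eq:iter}
g_k(t)=a^kt+\beta S_k=t+S_k\,\big(g(t)-t\big).
\end{equation}
It is increasing and affine, and in particular $K(g_k(v))=g_k(Kv)$.

\begin{remark}
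The theorems of \cite{xue} also record that $p_N(x_0)$ is the probability that a
copy of \eqref{eq:system}, frozen on leaving $C$, lies in $T$ at time $N$. That
is the very event which defines $p_N(x_0)$. We make no use of the frozen copy.
\end{remark}

\section{Finite-time Safety Verification}
\label{sec:safe}

This section treats Problem \ref{pb:safe}, so $C=\X$, $T=D\setminus\X$, and $F$
is empty.

\subsection{Sufficient Conditions for Upper Bounds}

The upper bound asks for a nonnegative function that is at least one outside the
safe set and does not grow too fast in expectation. Its three cases are values
of the single expression $g_N(v(x_0))$.

\begin{theorem}
\label{th1}
Let $\alpha\in(0,1]$, $\beta\leq1$ and $\gamma=\alpha\beta-(\alpha-1)$. If
$v\colon D\to\R$ satisfies
\[
\begin{cases}
Kv\leq v/\alpha+\beta & \text{on }\X,\\
v\geq1 & \text{on }D\setminus\X,\\
v\geq0 & \text{on }\X,
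\end{cases}
\]
then for every $x_0\in\X$,
\[
p_N(x_0)\leq
\begin{cases}
v(x_0)+\beta N, & \alpha=1,\ \gamma\geq0,\\[2pt]
v(x_0)\alpha^{-N}+\dfrac{(1-\alpha^{-N})\alpha\beta}{\alpha-1},
 & \alpha<1,\ \gamma\geq0,\\[8pt]
1-(1-v(x_0))(1-\beta)^N, & \gamma<0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Take $a=\max\{1/\alpha,1-\beta\}$. Then $g(1)\geq1$, and $Kv\leq g(v)$ on $C$
because $v\geq0$. Apply Lemma \ref{lem} with
\[
w_k=-g_k(v),\qquad c=-1.
\]
On $C$ we have $w_0\leq0$ and $w_{k+1}=-g_k(g(v))\leq-g_k(Kv)=Kw_k$. On $T$ we
have $g_k(v)\geq g_k(1)\geq1$. Hence $p_N(x_0)\leq g_N(v(x_0))$. Now
$a=1/\alpha$ if $\gamma\geq0$, and $a=1-\beta$ if $\gamma<0$, so
\eqref{eq:iter} gives the three stated values.
\end{proof}

The replacement of $1/\alpha$ by $1-\beta$ appears in both \cite{xue} and
\cite{chen}.

\subsection{Sufficient Conditions for Lower Bounds}

For the lower bound the drift inequality is reversed. No sign condition is
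imposed on $v$; the bound $v\leq M$ starts the induction instead. Here
$a=\alpha$, so $S_k=1+\alpha+\dots+\alpha^{k-1}$.

\begin{theorem}
\label{th2}
Let $\alpha\geq1$, $\beta>1-\alpha$ and $M\in\R$. If $v\colon D\to\R$ satisfies
$v\leq M$ on $D$ and
\[
\begin{cases}
\alpha v+\beta\leq Kv & \text{on }\X,\\
v\leq1 & \text{on }D\setminus\X,
\end{cases}
\]
then for every $x_0\in\X$,
\begin{equation}
\label{eq:sharp}
(\alpha+\beta-1)\,S_N\;p_N(x_0)\ \geq\ \alpha^{N+1}v(x_0)+\beta S_{N+1}-M.
\end{equation}
In particular,
\begin{equation}
\label{eq:xue}
p_N(x_0)\geq
\begin{cases}
\dfrac{(\alpha^{N+1}v(x_0)-M)(\alpha-1)+\beta(\alpha^{N+1}-1)}
      {(\alpha+\beta-1)(\alpha^{N+1}-1)}, & \alpha>1,\\[12pt]
1+\dfrac{v(x_0)-M}{\beta(N+1)}, & \alpha=1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Take $g(t)=\alpha t+\beta$ and apply Lemma \ref{lem} with
\[
w_k=g_{k+1}(v)-M,\qquad c=(\alpha+\beta-1)S_N.
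\]
On $C$ we have $g(v)\leq Kv\leq M$. Hence $w_0\leq0$ and
$w_{k+1}\leq g_{k+1}(Kv)-M=Kw_k$ there. On all of $D$, \eqref{eq:iter} and
$v\leq M$ give
\begin{equation}
\label{eq:bd}
w_k\leq S_{k+1}\big((\alpha-1)v+\beta\big).
\end{equation}
On $T$, where $v\leq1$, this is at most $c$ for $k<N$. The lemma gives
$w_N(x_0)\leq c\,p_N(x_0)$, which is \eqref{eq:sharp}.

Since $p_N\geq0$, we may enlarge $S_N$ to $S_{N+1}$ in \eqref{eq:sharp}.
Dividing by $(\alpha+\beta-1)S_{N+1}$ gives \eqref{eq:xue}, because $S_{N+1}$
equals $(\alpha^{N+1}-1)/(\alpha-1)$ for $\alpha>1$ and $N+1$ for $\alpha=1$.
\end{proof}

\begin{remark}
\label{rem:factor}
The bound of \cite{xue} is \eqref{eq:xue}. For $N\geq1$, the bound on $p_N(x_0)$
given by \eqref{eq:sharp} equals that bound multiplied by
$S_{N+1}/S_N=\alpha+1/S_N$. It is therefore strictly better whenever the bound
of \cite{xue} is positive.
\end{remark}

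\section{Finite-time Reach-avoid Verification}
\label{sec:ra}

This section treats Problem \ref{pb:ra}, so $C=\X\setminus\X_r$, $T=\X_r$ and
$F=D\setminus\X$. The hypotheses on $C$ and $T$ are as in Section
\ref{sec:safe}, and we keep the same $w_k$ and $c$. The checks on $C$ and $T$
carry over word for word. It remains to verify that $w_k\leq0$ on $F$.

\subsection{Sufficient Conditions for Upper Bounds}

For the upper bound, this follows from the added requirement $\beta\geq0$.

\begin{theorem}
\label{th3}
Let $\alpha\in(0,1]$ and $\beta\in[0,1]$. If $v\colon D\to\R$ satisfies
\[
\begin{cases}
Kv\leq v/\alpha+\beta & \text{on }\X\setminus\X_r,\\
v\geq1 & \text{on }\X_r,\\
v\geq0 & \text{on }D\setminus\X_r,
\end{cases}
\]
then for every $x_0\in\X\setminus\X_r$,
\[
p_N(x_0)\leq
\begin{cases}
v(x_0)+\beta N, & \alpha=1,\\[2pt]
v(x_0)\alpha^{-N}+\dfrac{(1-\alpha^{-N})\alpha\beta}{\alpha-1}, & \alpha<1.
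\end{cases}
\]
\end{theorem}

\begin{proof}
Take $a$, $w_k$ and $c$ as for Theorem \ref{th1}; here $a=1/\alpha$, since
$\beta\geq0$. On $F$ we have $w_k=-a^kv-\beta S_k\leq0$. Lemma \ref{lem} gives
$p_N(x_0)\leq g_N(v(x_0))$, which is the stated bound.
\end{proof}

\subsection{Sufficient Conditions for Lower Bounds}

For the lower bound, the hypothesis on the unsafe states says exactly that the
right side of \eqref{eq:bd} is nonpositive there.

\begin{theorem}
\label{th4}
Let $\alpha>1$, $\beta>1-\alpha$ and $M\in\R$. If $v\colon D\to\R$ satisfies
$v\leq M$ on $D$ and
\[
\begin{cases}
\alpha v+\beta\leq Kv & \text{on }\X\setminus\X_r,\\
v\leq1 & \text{on }\X_r,\\
(\alpha-1)v\leq-\beta & \text{on }D\setminus\X,
\end{cases}
\]
then \eqref{eq:sharp} holds for every $x_0\in\X\setminus\X_r$. In particular,
\[
p_N(x_0)\geq
\frac{(\alpha^{N+1}v(x_0)-M)(\alpha-1)+\beta(\alpha^{N+1}-1)}
     {(\alpha+\beta-1)(\alpha^{N+1}-1)}.
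\]
\end{theorem}

\begin{proof}
Take $w_k$ and $c$ as for Theorem \ref{th2}. On $F$ we have $w_k\leq0$ by
\eqref{eq:bd}. Lemma \ref{lem} gives \eqref{eq:sharp}, and enlarging $S_N$ to
$S_{N+1}$ gives the stated bound.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example shows that equality can hold in \eqref{eq:sharp}. The second
applies Remark \ref{rem:factor} to computations reported in \cite{xue}. Neither
is needed for the proofs above.

\begin{example}
Fix $N\geq1$, $\alpha\geq1$, $\beta>1-\alpha$ and $q\in[0,1]$, and let
$g(t)=\alpha t+\beta$. Take $D=\{0,\dots,N+1\}$, $\X=D\setminus\{0\}$ and
$x_0=N+1$. From $x_0$ the system moves to $0$ with probability $q$, and otherwise
to $N$. From $j\in\{1,\dots,N\}$ it moves to $j-1$, and from $0$ it does not
move. It exits $\X$ either at time $1$ or at time $N+1$, so $p_N(x_0)=q$. Define
\[
v(j)=g_j^{-1}(1)\quad(0\leq j\leq N),\qquad
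v(x_0)=g^{-1}\big(q+(1-q)v(N)\big).
\]
Then $Kv=g(v)$ on $\X$, and $v\leq1$ because $g(1)>1$. So Theorem \ref{th2}
applies with $M=1$. By \eqref{eq:iter},
\[
g_{N+1}(v(x_0))-1=q\,\big(g_N(1)-1\big)=q\,(\alpha+\beta-1)S_N,
\]
which is equality in \eqref{eq:sharp}. The bound \eqref{eq:xue} gives only
$qS_N/S_{N+1}$. For $\alpha>1$, taking $\X=D$ and $\X_r=\{0\}$ gives equality in
Theorem \ref{th4} as well.
\end{example}

\begin{example}
The second example of \cite{xue} is $x(l+1)=(-0.5+\theta(l))x(l)$, with
$\theta(l)$ uniform on $[-1,1]$, $\X=[-1,1]$, $\X_r=[-0.6,0.6]$, $x_0=-0.9$ and
$N=50$. The table lists the lower bounds reported there for polynomials of
degree $20$ with $\beta=0$, and the values that \eqref{eq:sharp} gives for the
same certificates. We have not recomputed the certificates or the Monte Carlo
estimates.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $\alpha$ & Bound in \cite{xue} & Bound \eqref{eq:sharp}
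 & Monte Carlo \cite{xue}\\ \hline
Problem \ref{pb:safe} & $1.1$ & $0.1289$ & $>0.141$ & $0.2321$\\ \hline
Problem \ref{pb:ra} & $1.06$ & $0.6128$ & $>0.651$ & $0.7708$\\ \hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusion}
\label{sec:con}

We derived the four theorems of \cite{xue}, under their original hypotheses,
from one comparison lemma. The upper bounds come from the functions $-g_k(v)$,
as in \cite{chen}, and the lower bounds come from $g_{k+1}(v)-M$. The second
choice removes the switched system, the corrected drift inequality and the
weighted summation from the proof. For $N\geq1$ it also strengthens every
positive lower bound, to a value that some systems attain.

\end{document}
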